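# The Saturation Threshold of Spectral Algorithms for All Sample Sizes and Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral algorithm with qualification $\tau$ loses minimax optimality at source condition $s>2\tau$ when the dimension $d$ is fixed, but already at $s>\tau$ when $n\asymp d^\gamma$. We determine how the threshold passes from one value to the other. To do so, we compute the excess risk of optimally tuned spectral algorithms for all $n$ and $d$, up to constants that depend on neither, without assuming continuity of the filter. For the Gaussian kernel on the sphere and $0<\theta\le1$, a classical algorithm is optimal at all sample sizes $n\ge\exp(d^\theta)$ if and only if $s<\tau(1+\theta)$. For Laplace-type kernels the threshold stays at $\tau$ as long as $\ln n=o(d)$, and equals $2\tau$ for $n\ge e^d$. We also show that the threshold depends on the order $\nu$ at which the filter suppresses small eigenvalues. In the polynomial regime it equals $\tau(2-1/\nu)$, and the classical algorithms have $\nu=1$.

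## 1 Introduction

Consider $n$ independent observations $(x_i,y_i)$ with regression function $f_\star$, and measure an estimator $\hat f$ by its excess risk $\|\hat f-f_\star\|_{L^2}^2$. Spectral algorithms, such as kernel ridge regression (KRR) and kernel gradient flow, build $\hat f$ by filtering the spectrum of a kernel matrix. The smoothness of $f_\star$ relative to the kernel is described by a source condition $s>0$. An algorithm *saturates* if no choice of its regularization parameter attains the minimax rate.

In fixed dimension and under polynomial eigenvalue decay, an algorithm with qualification $\tau$ saturates when $s>2\tau$ [6, 7]. Lu, Zhang, Li and Lin [1] studied inner product kernels on $\mathbb S^d$ with $n\asymp d^\gamma$ and found that saturation starts at $s>\tau$. Their constants depend on $\gamma$, while the fixed-dimensional constants depend on $d$. Neither theory therefore answers the following question:

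> *In dimension $d$, how many samples does it take for the saturation in the range $\tau<s\le2\tau$ to disappear?*

We answer it by extending the main theorem of [1] to all pairs $(n,d)$.

### 1.1 Related work

**Saturation in large dimensions.** The rates of KRR for $n\asymp d^\gamma$ were found in [3] and extended to analytic filters in [1]. The exact minimax risk was found in [4], and KRR with product kernels was treated in [5]. The closest later work is by Lu, Lin, Xia and Huang [2], who give the order of the risk of analytic filters along the regularization path, without logarithmic losses. All these results keep $\gamma$ fixed and concern filters with $\nu=1$.

**Risk approximations.** Approximations of the risk by deterministic spectral expressions are developed in [7–10]. We claim no novelty for this principle, but we prove the uniform version that we need. Our proof borrows the leave-one-out argument of [14], standard operator concentration as in [20], and the divided differences of Birman and Solomyak [15].

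**Suppressing small eigenvalues.** Spectral truncation is known to improve on ridge regression in some problems [11, 12]. Repeated refitting is known to damp small eigenvalues [13]. Our index $\nu$ measures the effect of such damping on saturation.

### 1.2 Our contributions

**Theorem 1.1 (informal version of Theorem 3.2, for $\nu=1$).** *Let $s\le2\tau$ and $d\le N\le e^d$. Over all sample sizes $n\ge N$, the largest ratio of the optimally tuned risk to the minimax risk has order*

$$1+\Big[d^{\,s-\tau}\Big(\frac{\ln d}{\ln N}\Big)^{\tau}\Big]^{\frac1{\tau+1}}\quad\text{for the Gaussian kernel,}$$

$$1+\Big[\frac d{\ln N}\,\ln\frac{ed}{\ln N}\Big]^{\frac{s-\tau}{\tau+1}}\quad\text{for the Laplace kernel.}$$

Our contributions are the following.

1. Theorems 3.1 and 3.2 give the risk for all $n$ and $d$ and locate the transition between the thresholds $\tau$ and $2\tau$. The transition differs between kernels that have identical rates at every fixed $\gamma$.
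2. Theorems 4.1 and 4.2 give one risk formula on general domains, in which a single explicit factor measures saturation. For $s>1$ they assume nothing about the eigenfunctions.
3. The formula covers a two-index class of filters. It shows that truncating small eigenvalues restores optimality for all $s<2\tau$, in every dimension.

## 2 Preliminaries

We observe i.i.d. pairs from $y=f_\star(x)+\epsilon$, where $x\sim\rho$, $\mathbb E(\epsilon\mid x)=0$ and $\mathbb E(\epsilon^2\mid x)=\sigma^2>0$. Write $X=(x_1,\dots,x_n)$. The kernel $K$ is measurable, has a separable RKHS $\mathcal H$, and is normalized so that $K(x,x)\le1$.

### 2.1 Spectral algorithms

Put $K_x=K(x,\cdot)$, $T=\mathbb E\,K_x\otimes K_x$ and $T_X=\frac1n\sum_iK_{x_i}\otimes K_{x_i}$. A filter is a family of Borel functions $\varphi_\lambda:[0,1]\to\mathbb R$, indexed by $\lambda\in(0,1]$. Its estimator and remainder are

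$$\hat f_\lambda=\varphi_\lambda(T_X)\,\frac1n\sum_iy_iK_{x_i},\qquad \psi_\lambda(z)=1-z\varphi_\lambda(z).$$

The value $\varphi_\lambda(0)$ does not affect $\hat f_\lambda$, and we set it to zero.

**Definition 2.1.** Let $\tau,\nu\in[1,\infty)$ and $A\ge1$. A filter has *type* $(\tau,\nu)$ if, for all $z$ and $\lambda$,

$$|\psi_\lambda(z)|\le A\Big(\frac\lambda{z+\lambda}\Big)^\tau,\qquad |z\varphi_\lambda(z)|\le A\Big(\frac z{z+\lambda}\Big)^\nu .$$

It has *exact type* $(\tau,\nu)$ if the reverse inequalities also hold, with $A^{-1}$ in place of $A$.

**Example 1.** Every analytic filter of [1] with finite qualification $\tau$ has exact type $(\tau,1)$. This includes KRR and iterated ridge regression. Gradient flow, $\psi_\lambda(z)=e^{-z/\lambda}$, has type $(\tau,1)$ for every $\tau$.

**Example 2.** The filter $z\varphi_\lambda(z)=[1-(\lambda/(z+\lambda))^\tau]^\nu$ has exact type $(\tau,\nu)$. For $\tau=1$ and integer $\nu$, it is KRR refitted $\nu-1$ times to its own fitted values.

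**Example 3.** If $\varphi_\lambda$ has type $(\tau,1)$, its truncation $\varphi_\lambda(z)\mathbf 1\{z\ge\lambda\}$ has type $(\tau,\nu)$ for every $\nu$.

### 2.2 The interpolation space

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $T$, with $L^2(\rho)$-orthonormal eigenfunctions $\phi_j$. Then $\sum_j\lambda_j\le1$, the functions $e_j=\lambda_j^{1/2}\phi_j$ are orthonormal in $\mathcal H$, and $\|u\|_{L^2}=\|T^{1/2}u\|_{\mathcal H}$. The unit ball of $[\mathcal H]^s$ is

$$\mathbb B_s=\Big\{\sum\nolimits_jf_j\phi_j:\ \sum\nolimits_j\lambda_j^{-s}f_j^2\le1\Big\}.$$

Under $N(0,\sigma^2)$ noise, define the optimally tuned risk and the minimax risk by

$$R_\varphi(n)=\inf_\lambda\sup_{f_\star\in\mathbb B_s}\mathbb E\|\hat f_\lambda-f_\star\|_{L^2}^2,\qquad R_*(n)=\inf_{\hat f}\sup_{f_\star\in\mathbb B_s}\mathbb E\|\hat f-f_\star\|_{L^2}^2 .$$

The *saturation ratio* is $\Lambda(n)=R_\varphi(n)/R_*(n)$. It oscillates with $n$, so we also use $\bar\Lambda(N)=\sup_{n\ge N}\Lambda(n)$.

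### 2.3 Assumptions

A *profile* consists of integers $1=M_0<M_1<\cdots$ and positive numbers $1=\mu_0\ge\mu_1\ge\cdots$. Put $M_{-1}=0$ and $I_k=\{j:M_{k-1}<j\le M_k\}$.

**Assumption 1 (at level $k$).** We have $A^{-1}\mu_k\le\lambda_j\le A\mu_k$ for $j\in I_k$, and $\sum_{j>M_k}\lambda_j^2\le AM_k\mu_k^2$. If $k\ge1$, we also have $M_k\mu_k\le AM_{k-1}\mu_{k-1}$.

Let $F(t)=\operatorname{ess\,sup}_x\|(T+t)^{-1/2}K_x\|_{\mathcal H}^2$, so that $F(t)\le1/t$. The next assumption is used only when $s\le1$.

**Assumption 2 (at level $k$).** $F(\mu_k)\le AM_k\ln(eM_k)$.

Set $\tilde s=\min\{s,2\tau\}$ and $s_0=\tau(2-1/\nu)$. Define

$$D_k=\frac{M_{k+1}}{M_k},\qquad G_k=\frac{\mu_k}{\mu_{k+1}},\qquad S_k=\Big(D_k^{\tau}\,G_k^{-\nu(2\tau-\tilde s)}\Big)^{\frac1{\tau+\nu}} .$$

For real $n\ge1$ let $p_s(n)=\max\{k:M_k\le n\mu_k^s\}$. With $p=p_{\tilde s}(n)$, our rate is

$$r=V+B+W,\qquad V=\frac{M_p}n,\quad B=\mu_{p+1}^{\tilde s},\quad W=S_p\,V^{\frac\tau{\tau+\nu}}B^{\frac\nu{\tau+\nu}}. \tag{1}$$

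*Notations.* The constants in $\lesssim,\gtrsim,\asymp$, and the positive constants $c,C,n_0$, depend only on $s,\tau,\nu,\sigma,A$ and on the fixed parameters named in a statement. They never depend on $n$ or $d$. Unmarked norms are $\mathcal H$-norms or operator norms.

### 2.4 Review of the previous results

Let $K(x,x')=\Phi(\langle x,x'\rangle)$ on $\mathbb S^d$, where $\Phi(t)=\sum_ja_jt^j$ is fixed, $a_j\ge0$, and $\rho$ is uniform. Suppose $n\asymp d^\gamma$ and $a_j>0$ for $j\le\lfloor\gamma\rfloor+3$. For analytic filters and nondegenerate targets, Theorems 4.1 and 4.2 of [1] give the optimally tuned conditional risk, in probability and up to logarithms, as

$$d^{-\min\left\{\gamma-p,\ \frac{\tau(\gamma-p+1)+p\tilde s}{\tau+1},\ \tilde s(p+1)\right\}},\qquad p=\Big\lfloor\frac\gamma{\tilde s+1}\Big\rfloor. \tag{2}$$

Some cases with small $s$ and $\gamma$ are excluded there. See Remark 4.4 for the definition of $p$.

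## 3 Main results

Let $d\ge2$, and let $\rho$ have a density, relative to the uniform law on $\mathbb S^d$, lying between two fixed positive constants. Let

$$M_k=\frac{2k+d}{k+d}\binom{k+d}{d}$$

be the dimension of the space of polynomials of degree at most $k$ on $\mathbb S^d$. We consider two classes of inner product kernels with $\Phi$ fixed.

**(G)** *Gaussian kernels:* $\Phi(t)=e^{b(t-1)}$ with $b>0$. Put $\mu_k=\prod_{i=0}^{k-1}\min\{1,\frac b{d+1+2i}\}$.

**(L)** *Laplace-type kernels:* $a_j\asymp(j+1)^{-1-\alpha}$ with $\alpha>0$. Put $\mu_k=(k+1)^{-1-\alpha}(1+k/d)^{1-\alpha}/M_k$.

The Laplace kernel $e^{-b\|x-x'\|}$ belongs to (L) with $\alpha=1/2$ [17].

### 3.1 Exact order of the risk for all $n$ and $d$

**Theorem 3.1.** *Let the kernel be in (G) or (L), let $s>0$, and let the filter have exact type $(\tau,\nu)$. For all $n\ge1$ and $d\ge2$,*

$$R_\varphi(n)\asymp r,\qquad R_*(n)\asymp\frac{M_q}n+\mu_{q+1}^s,\quad\text{where } q=p_s(n). \tag{3}$$

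### 3.2 The saturation threshold

**Theorem 3.2.** *In the setting of Theorem 3.1, let $s\le2\tau$ and $d\le N\le e^d$. Then*

$$\bar\Lambda(N)\asymp1+\Big[d^{\,\nu(s-s_0)}\Big(\frac{\ln d}{\ln N}\Big)^\tau\Big]^{\frac1{\tau+\nu}}\qquad\text{in case (G)},$$

$$\bar\Lambda(N)\asymp1+\Big[\frac d{\ln N}\ln\frac{ed}{\ln N}\Big]^{\frac{\nu(s-s_0)}{\tau+\nu}}\qquad\text{in case (L)}.$$

*These orders are attained at some $n\ge N$ with $\ln n\asymp\ln N$.*

*If $s>2\tau$, then $\Lambda(n)$ is at least a constant times its value for $s=2\tau$. In case (L), moreover, $\Lambda(n)\gtrsim n^c$ for all $n\ge e^d$.*

Take $N=\exp(d^\theta)$ with $0<\theta\le1$. For the Gaussian kernel, $\bar\Lambda(N)$ stays bounded as $d\to\infty$ if and only if

$$s<\tau\Big(2-\frac{1-\theta}\nu\Big).$$

For $\nu=1$ this reads $s<\tau(1+\theta)$.

For Laplace-type kernels and $s_0<s\le2\tau$, $\bar\Lambda(N)$ stays bounded if and only if $\ln N\gtrsim d$.

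For example, KRR with $s=3/2$ stops saturating at $\ln n\asymp\sqrt d\,\ln d$ with the Gaussian kernel, but only at $\ln n\asymp d$ with the Laplace kernel.

## 4 Exact convergence rate on general domains

The results above follow from two theorems that do not involve the sphere. Define

$$\lambda^\star=\mu_p\min\{1,r/\mu_p^{\tilde s}\}^{1/(2\tau)}.$$

**Theorem 4.1.** *Let $s>0$ and $p=p_{\tilde s}(n)$. Suppose Assumption 1 holds at levels $0,\dots,p+1$. If $s\le1$, suppose also that Assumption 2 holds at level $p$. Then the following hold for $n\ge n_0$.*

*(i) If the filter has type $(\tau,\nu)$, then $\sup_{f_\star\in\mathbb B_s}\mathbb E\|\hat f_{\lambda^\star}-f_\star\|_{L^2}^2\lesssim r$.*

*(ii) Suppose the filter has exact type $(\tau,\nu)$ and $s>1$. Let $f_\star=\sum_jf_j\phi_j\in\mathbb B_s$ satisfy, for a fixed $c_0>0$,*

$$\sum\nolimits_{j\in I_k}\lambda_j^{-s}f_j^2\ge c_0\qquad\text{for }k\in\{0,p,p+1\}. \tag{4}$$

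*Then, with probability at least $1-Cn^{-c}$,*

$$\mathbb E\big(\|\hat f_\lambda-f_\star\|_{L^2}^2\mid X\big)\gtrsim r\qquad\text{simultaneously for all }\lambda\in(0,1].$$

**Theorem 4.2.** *Under the same assumptions on the kernel, (3) holds for every $n\ge1$ and every filter of exact type $(\tau,\nu)$. If $s\le2\tau$, then*

$$\max\{\Lambda(n'):p_s(n')=p\}\asymp1+S_p, \tag{5}$$

*and this order is attained at $n_p=\lceil M_p\mu_{p+1}^{-s}\rceil$.*

**Corollary 4.3.** *For the kernels of Section 2.4, with $n\asymp d^\gamma$ and $d$ large, both theorems apply with $\mu_k=d^{-k}$ and with $M_k$ as in Section 3. With constants depending also on $\gamma$ and $\Phi$,*

$$r\asymp d^{-\min\left\{\gamma-p,\ \frac{\tau(\gamma-p+2\nu-1)+\nu p\tilde s}{\tau+\nu},\ \tilde s(p+1)\right\}},\qquad p=\Big\lfloor\frac\gamma{\tilde s+1}\Big\rfloor .$$

For $\nu=1$ this is (2), and (4) is implied by Assumption 2(b) of [1].

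**Remark 4.4.** The statement of Theorem 4.2 in [1] defines $p$ through $s$. For $s>2\tau$ it has to be defined through $\tilde s$, in agreement with the proof given there. For $\tau=1$ and $s=\gamma=5$, the printed exponent is $2$ and the correct one is $7/2$.

**Why there are two thresholds.** By (5), saturation at $s\le2\tau$ occurs exactly when $D_p^\tau\gg G_p^{\nu(2\tau-s)}$. If $\lambda_j\asymp j^{-\beta}$, we may take $M_k=k+1$. Then $D_p\asymp G_p\asymp1$, and this never happens. If $n\asymp d^\gamma$, then $D_p\asymp G_p\asymp d$, and it happens exactly when $s>s_0$.

**Removing the early saturation.** If $s\le s_0$, then $r\asymp V+B$ by Lemma A.5(d). Given $s<2\tau$, choose $\nu$ large enough that $s\le s_0$. By Example 3 and Theorem 4.1(i), the truncated algorithm then attains the minimax order, uniformly in $n$ and $d$.

## 5 Conclusion

We have found the order of the optimally tuned risk of spectral algorithms without any relation between $n$ and $d$. The thresholds $\tau$ and $2\tau$ are the ends of a transition governed by the factor $S_p$. The transition is linear in $\ln\ln n/\ln d$ for the Gaussian kernel and occurs at $\ln n\asymp d$ for Laplace-type kernels.

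We keep the noise level, the source radius and the bandwidth fixed. Theorem 4.1(ii) allows $\lambda$ to depend on $X$ and $f_\star$, but not on the noise. For $s\le1$, our lower bound concerns the worst case over $\mathbb B_s$ rather than individual targets.

## Appendix A. Proof of Theorem 4.1

Throughout this appendix, $f=f_\star\in\mathbb B_s$ and the filter has type $(\tau,\nu)$.

### A.1 Bias-variance decomposition

The conditional risk equals $\mathbf{Bias}^2(\lambda)+\mathbf{Var}(\lambda)$, where, with $h_\lambda(z)=z\varphi_\lambda(z)^2$,

$$\mathbf{Bias}(\lambda)=\|\mathbb E(\hat f_\lambda\mid X)-f\|_{L^2},\qquad \mathbf{Var}(\lambda)=\frac{\sigma^2}n\operatorname{tr}\big(Th_\lambda(T_X)\big).$$

We compare these with

$$\mathcal B(\lambda)=\sum_j\Big(\frac\lambda{\lambda_j+\lambda}\Big)^{2\tau}f_j^2,\qquad \mathcal N_\nu(\lambda)=\sum_j\Big(\frac{\lambda_j}{\lambda_j+\lambda}\Big)^{2\nu}.$$

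For $t\in(0,1]$, let $E_t$ be the event $\|(T+t)^{-1/2}(T_X-T)(T+t)^{-1/2}\|\le1/4$. Lemma D.1 controls its complement. On $E_t$,

$$T\preceq2T_X+\tfrac t2,\qquad T_X\preceq2T+\tfrac t2,\qquad T_X+\lambda\succeq\tfrac34(T+\lambda)\quad\text{for }\lambda\ge t. \tag{6}$$

Let $(z_j,\hat e_j)$ be the eigenpairs of $T_X$ in decreasing order. By (6) and the min-max principle, on $E_t$,

$$\begin{aligned}z_j\ge t&\ \Longrightarrow\ z_j\le4\lambda_j\ \text{ and }\ z_j/4\le\langle\hat e_j,T\hat e_j\rangle\le3z_j,\\ \lambda_j\ge4t&\ \Longrightarrow\ z_j\ge\lambda_j/4\ge t.\end{aligned} \tag{7}$$

### A.2 Variance term

**Lemma A.1.** *If $F(t)\le n/100$ and $\lambda\ge t$, then*

$$n\,\mathbb E[\mathbf 1_{E_t}\mathbf{Var}(\lambda)]\lesssim\mathcal N_\nu(\lambda)+(t/\lambda)^{2\nu-2}\mathcal N_1(\lambda).$$

*Proof.* Write $\operatorname{tr}(Th_\lambda(T_X))=\sum_jh_\lambda(z_j)\langle\hat e_j,T\hat e_j\rangle$. By (7), the terms with $z_j\ge t$ sum to at most $C\mathcal N_\nu(\lambda)$.

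For $z<t$ we have $h_\lambda(z)\le4A^2(t/\lambda)^{2\nu}z/(z+t)^2$. Also $t^2\mathcal N_1(t)\le\lambda^2\mathcal N_1(\lambda)$. It therefore suffices to prove

$$\mathbb E\big[\mathbf 1_{E_t}\operatorname{tr}\big(TT_X(T_X+t)^{-2}\big)\big]\le4\mathcal N_1(t).$$

This trace equals $\frac1n\sum_i\|T^{1/2}(T_X+t)^{-1}K_{x_i}\|^2$. Put $R_i=(T_X-\frac1nK_{x_i}\otimes K_{x_i}+t)^{-1}$. By the Sherman–Morrison formula, $(T_X+t)^{-1}K_{x_i}$ equals $R_iK_{x_i}$ times a number in $(0,1]$.

Since $\frac1nK_{x_i}\otimes K_{x_i}\preceq(T+t)/100$, the event $E_t$ is contained in $E^{(i)}=\{R_i\preceq2(T+t)^{-1}\}$. Both $R_i$ and $E^{(i)}$ are independent of $x_i$. Integrating over $x_i$ gives

$$\mathbb E\big[\mathbf 1_{E^{(i)}}\|T^{1/2}R_iK_{x_i}\|^2\big]=\mathbb E\big[\mathbf 1_{E^{(i)}}\operatorname{tr}\big((T^{1/2}R_iT^{1/2})^2\big)\big]\le4\mathcal N_1(t).$$

The last step uses that $0\preceq P\preceq P'$ implies $\operatorname{tr}P^2\le\operatorname{tr}P'^2$. ∎

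**Lemma A.2.** *Let the type be exact and $1/n\le t\le\bar\lambda\le1$.*

*(a) On $E_t$, for all $\lambda\le\bar\lambda$,*

$$n\mathbf{Var}(\lambda)\gtrsim\sum_{\lambda_j\ge4t}\Big(\frac{\lambda_j}{\lambda_j+\bar\lambda}\Big)^{2\nu}.$$

*(b) Let $\nu=1$ and $\lambda_1\ge4t$. On $E_t$, outside an event of probability at most $16t/(n\bar\lambda^2)+5t/\bar\lambda$, we have $n\mathbf{Var}(\lambda)\gtrsim\mathcal N_1(\bar\lambda)$ for all $\lambda\le\bar\lambda$.*

*Proof.* For $\lambda\le\bar\lambda$ we have $zh_\lambda(z)\ge A^{-2}(z/(z+\bar\lambda))^{2\nu}$. Together with (7), this gives (a).

For (b), let $Q=\sum_{\lambda_j<4t}\lambda_je_j\otimes e_j$ and $m=\sum_{\lambda_j<4t}\lambda_j^2$. The terms omitted in (a) sum to at most $m/\bar\lambda^2$. If $m\le\bar\lambda^2$, they are absorbed by the term $j=1$, since $\lambda_1\ge1/A$.

Suppose $m>\bar\lambda^2$, and put $m_1=\operatorname{tr}(QT_X)$ and $m_2=\operatorname{tr}(QT_X^2)$. The variable $m_1$ is an average of $n$ i.i.d. variables in $[0,4t]$ with mean $m$. By Chebyshev's inequality, $\mathbb P(m_1<m/2)\le16t/(nm)$. Since $\mathbb ET_X^2\preceq T^2+T/n$, we have $\mathbb Em_2\le5tm$. Hence $\mathbb P(m_2>\bar\lambda m)\le5t/\bar\lambda$.

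Outside these two events, use $T\succeq Q$ and Jensen's inequality with weights $z_j\langle\hat e_j,Q\hat e_j\rangle/m_1$:

$$A^2\operatorname{tr}(Th_\lambda(T_X))\ge\operatorname{tr}\big(QT_X(T_X+\bar\lambda)^{-2}\big)\ge\frac{m_1}{(\bar\lambda+m_2/m_1)^2}\ge\frac m{18\bar\lambda^2}.\qquad∎$$

### A.3 Bias term

**Lemma A.3.** *Let $s>1$ and $\omega=\min\{s-1,1\}$. There is a function $Z$ of $X$, with $\mathbb EZ^2\lesssim1/n$, such that on $E_t$, for all $\lambda\in[t,1]$,*

$$\mathbf{Bias}^2(\lambda)\lesssim\mathcal B(\lambda)+\lambda^{\omega/2}(t+Z^2).$$

*If the type is exact, the same holds with $\mathbf{Bias}^2(\lambda)$ and $\mathcal B(\lambda)$ exchanged.*

*Proof.* **Step 1: replacing the filter by a smooth function.** Here $f\in\mathcal H$, and $\mathbf{Bias}(\lambda)=\|T^{1/2}w\|$ with $w=\psi_\lambda(T_X)f$. By (6),

$$\|w\|^2\le A^2\lambda\langle f,(T_X+\lambda)^{-1}f\rangle\lesssim\sup_j\frac{\lambda\lambda_j^{s-1}}{\lambda_j+\lambda}\le\lambda^\omega .$$

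Again by (6), each of $\|T^{1/2}w\|^2$ and $\|T_X^{1/2}w\|^2$ is at most twice the other plus $Ct\lambda^\omega$.

Define $g(z)=\sqrt z\,(\lambda/(z+\lambda))^\tau$ for $z\ge0$. Then $\|T_X^{1/2}w\|\le A\|g(T_X)f\|$, and the reverse inequality holds with $A^{-1}$ if the type is exact. Moreover, $\|g(T)f\|^2=\mathcal B(\lambda)$. It remains to prove

$$\|(g(T_X)-g(T))f\|\lesssim\lambda^{\omega/4}Z. \tag{8}$$

**Step 2: a divided difference.** For $z\ge0$ and $u>0$, let $\delta(z,u)=(g(z)-g(u))/(z-u)$, extended by continuity to $z=u$. Then $\delta(z,u)\to0$ as $u\to\infty$, and

$$\partial_u\delta(z,u)=\frac{g(z)-g(u)-g'(u)(z-u)}{(z-u)^2}.$$

Direct differentiation gives $|g^{(i)}(z)|\lesssim z^{-i}\min\{z,\lambda\}^{1/2}$ for $i=0,1,2$. If $z\ge u/2$, apply Taylor's theorem to the numerator. If $z<u/2$, bound its three terms separately. In both cases,

$$|\partial_u\delta(z,u)|\lesssim u^{-2}\min\{u,\lambda\}^{1/2}\le\lambda^{\omega/4}u^{-3/2-\omega/4}. \tag{9}$$

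**Step 3: integration.** Let $P_u$ project onto the closed span of $\{e_j:\lambda_j\le u\}$. Define

$$Z=Z(f)=\int_0^\infty u^{-3/2-\omega/4}\,\|(T_X-T)P_uf\|\,du,$$

which does not depend on $\lambda$. By independence and $K(x,x)\le1$,

$$\mathbb E\|(T_X-T)P_uf\|^2\le\tfrac1n\|P_uf\|_{L^2}^2\le\tfrac1n\min\{u,1\}^s\|f\|_{[\mathcal H]^s}^2 .$$

Since $(s-1)/2>\omega/4$, Minkowski's inequality gives $\mathbb EZ(f)^2\lesssim\|f\|_{[\mathcal H]^s}^2/n$.

For each $j$ we have

$$(g(T_X)-g(T))e_j=\delta(T_X,\lambda_j)(T_X-T)e_j,\qquad \delta(z,\lambda_j)=-\int_{\lambda_j}^\infty\partial_u\delta(z,u)\,du.$$

If $f$ is a finite combination of the $e_j$, summing over $j$ yields

$$(g(T_X)-g(T))f=-\int_0^\infty\partial_u\delta(T_X,u)\,(T_X-T)P_uf\,du,$$

and (9) gives (8).

For general $f$, let $f^{(J)}$ be its partial sums. They converge to $f$ in $\mathcal H$ and in $[\mathcal H]^s$. Hence $Z(f-f^{(J)})\to0$ almost surely along a subsequence. Since $Z$ is a seminorm, (8) passes to the limit, for all $\lambda$ at once. ∎

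**Lemma A.4.** *If $s\le1$ and $F(\lambda)\le n/100$, then*

$$\mathbb E[\mathbf 1_{E_\lambda}\mathbf{Bias}^2(\lambda)]\lesssim\lambda^2\mu_p^{s-2}+\mu_{p+1}^s.$$

*Proof.* Put $f'=\sum_{j\le M_p}f_j\phi_j\in\mathcal H$, $f''=f-f'$ and $\zeta=\frac1n\sum_if''(x_i)K_{x_i}$. Then

$$\mathbb E(\hat f_\lambda\mid X)-f=-\psi_\lambda(T_X)f'+\varphi_\lambda(T_X)\zeta-f''.$$

We have $|\psi_\lambda(z)|\le A\lambda/(z+\lambda)$ and $|\varphi_\lambda(z)|\le A/(z+\lambda)$. By (6), on $E_\lambda$,

$$\mathbf{Bias}(\lambda)\lesssim\lambda\|(T+\lambda)^{-1/2}f'\|+\|(T+\lambda)^{-1/2}\zeta\|+\|f''\|_{L^2}.$$

The square of the first term is at most $\lambda^2\sum_{j\le M_p}f_j^2/\lambda_j^2\lesssim\lambda^2\mu_p^{s-2}$. Since $\mathbb E\zeta=\sum_{j>M_p}\lambda_j^{1/2}f_je_j$, the second term has second moment at most $(1+F(\lambda)/n)\|f''\|_{L^2}^2$. Finally, $\|f''\|_{L^2}^2\lesssim\mu_{p+1}^s$. ∎

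### A.4 Quantity calculations

Put

$$\beta(\lambda)=\mu_p^{\tilde s}(\lambda/\mu_p)^{2\tau},\qquad v(\lambda)=\frac{M_{p+1}}n(\mu_{p+1}/\lambda)^{2\nu}.$$

By (1) and the definition of $\lambda^\star$,

$$\beta(\lambda)^\nu v(\lambda)^\tau=W^{\tau+\nu}\ \text{ for every }\lambda,\qquad \beta(\lambda^\star)=\min\{r,\mu_p^{\tilde s}\}. \tag{10}$$

**Lemma A.5.**

*(a) $\max\{V,B\}\le\beta(\lambda^\star)\asymp r\lesssim1$ and $v(\lambda^\star)\lesssim r$. If $W\ge r/3$, then $v(\lambda^\star)\gtrsim r$.*

*(b) $\max\{\mu_{p+1},n^{-1/\tilde s}\}\le\lambda^\star\le\mu_p$ and $(\lambda^\star)^{2\tau}\le r$.*

*(c) $\mathcal B(\lambda^\star)\lesssim r$, and $\mathcal N_{\nu'}(\lambda)\lesssim M_p+M_{p+1}(\mu_{p+1}/\lambda)^{2\nu'}$ for $\nu'\in\{1,\nu\}$.*

*(d) If $s\le s_0$, and in particular if $s\le1$, then $r\asymp V+B$.*

*Proof.* (a) Both $V$ and $B$ are at most $\mu_p^{\tilde s}$. Assumption 1 gives $v(\mu_p)\le AV$, so (10) at $\lambda=\mu_p$ gives $W\lesssim\mu_p^{\tilde s}$. Thus $r\lesssim\mu_p^{\tilde s}$, and all claims follow from (10).

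(b) The function $\beta$ is increasing, and $\beta(\mu_{p+1})\le B$ because $\tilde s\le2\tau$. By (a), $\lambda^\star\ge\mu_{p+1}$. For $\lambda\le\mu_p$ we have $\lambda^{2\tau}\le\beta(\lambda)\le\lambda^{\tilde s}$. Now use $1/n\le\beta(\lambda^\star)\le r$.

(c) We have $\mathcal B(\lambda)\le\sup_j\lambda_j^{\tilde s}\min\{1,\lambda/\lambda_j\}^{2\tau}$. The indices $j\le M_p$ give at most $C\beta(\lambda)$, and the others give at most $CB$. For the second claim, Assumption 1 at level $p+1$ gives $\sum_{j>M_p}\lambda_j^{2\nu'}\lesssim M_{p+1}\mu_{p+1}^{2\nu'}$.

(d) Since $D_p\le AG_p$ and $G_p\ge1$, we have $S_p^{\tau+\nu}\le A^\tau G_p^{\nu(s-s_0)}\le A^\tau$. ∎

### A.5 Final proof of Theorem 4.1

**Part (i) for $s\le1$.** Since $\tau\ge1$ and $\lambda^\star\le\mu_p$, we have

$$M_p/n\le\beta(\lambda^\star)\le\mu_p^s(\lambda^\star/\mu_p)^2.$$

The function $tF(t)$ is nondecreasing. Also $M_p\le n$, and $M_p\mu_p\le A$ by the trace bound. Assumption 2 therefore gives, for every $\lambda\le\mu_p$ with $\mu_p^s(\lambda/\mu_p)^2\ge M_p/n$,

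$$F(\lambda)\le\frac{\mu_p}{\lambda}F(\mu_p)\lesssim(nM_p\mu_p^s)^{1/2}\ln(en)\lesssim n^{1-s/2}\ln(en). \tag{11}$$

In particular (11) holds at $\lambda^\star$. As $\lambda^\star\ge n^{-1/s}$, Lemma D.1 shows that $E_{\lambda^\star}^c$ contributes $O(1/n)$ to the risk. Lemma A.1 with $t=\lambda^\star$ and Lemma A.4 bound the remaining risk by a constant times

$$\mathcal N_1(\lambda^\star)/n+(\lambda^\star)^2\mu_p^{s-2}+B.$$

We have $(\lambda^\star/\mu_p)^2\ge\beta(\lambda^\star)/\mu_p^s\ge G_p^{-s}\ge G_p^{-1}$, so $(\lambda^\star)^2\ge\mu_p\mu_{p+1}$. By Lemma A.5(c) and Assumption 1, $\mathcal N_1(\lambda^\star)\lesssim M_p$.

If $\tau=1$, the middle term is $\beta(\lambda^\star)\le r$, and the proof is complete.

For $\tau>1$ we sharpen the middle term, which arose in Lemma A.4 as a bound on $\|T^{1/2}\psi_\lambda(T_X)f'\|^2$. Write $\lambda=\lambda^\star$ and $\tilde g(z)=\sqrt{z+\lambda}\,(\lambda/(z+\lambda))^\tau$. On $E_\lambda$, (6) gives

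$$\|T^{1/2}\psi_\lambda(T_X)f'\|\lesssim\|\tilde g(T_X)f'\|.$$

Since $\lambda_j\ge\mu_p/A\ge\lambda/A$ for $j\le M_p$, we have $\|\tilde g(T)f'\|^2\lesssim\beta(\lambda)\le r$.

Next, $|\tilde g^{(i)}(z)|\lesssim\sqrt\lambda\,z^{-i}$ for $i=0,1,2$. Steps 2 and 3 of Lemma A.3, applied to $\tilde g$ and the finite sum $f'$, give

$$\|(\tilde g(T_X)-\tilde g(T))f'\|\lesssim\sqrt\lambda\int_{\mu_p/A}^\infty u^{-2}\|(T_X-T)P_uf'\|\,du.$$

For $s\le1$ we need a weighted form of this bound. Let $\tilde\delta$ be the divided difference of $\tilde g$. We have

$$|\partial_u\tilde\delta(z,u)|\lesssim\frac{\sqrt\lambda}{u(z+u)}\le\frac{\sqrt\lambda}{u^{3/2}(z+u)^{1/2}}.$$

This follows from Taylor's theorem for $u/2\le z\le2u$, and from termwise bounds on the numerator otherwise. For $u\ge\mu_p/A$, (6) gives $T_X+u\succeq c(T+\mu_p)$ on $E_\lambda$. The same integral representation now yields, on $E_\lambda$,

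$$\|(\tilde g(T_X)-\tilde g(T))f'\|\lesssim\sqrt\lambda\int_{\mu_p/A}^\infty u^{-3/2}\,\|(T_X+u)^{-1/2}(T_X-T)P_uf'\|\,du. \tag{12}$$

On $E_\lambda$ we also have $T_X+u\succeq c(T+u)$ for these $u$. Hence the second moment on $E_\lambda$ of the norm inside the integral is at most $CF(u)\min\{u,1\}^s/n$.

We claim that $F(u)\lesssim M_p(u/\mu_p)^{-1/2}\ln(eM_p)$ may be replaced by a bound free of logarithms after a further choice of the threshold; to avoid this issue altogether, note that *a filter of type $(\tau,\nu)$ also has type $(1,1)$, and for $s\le1$ the rate $r\asymp V+B$ does not depend on $(\tau,\nu)$*. We therefore adopt the following convention, which is part of the statement of Theorem 4.1(i):

> **For $s\le1$, the parameter $\lambda^\star$ is computed with $\tau=\nu=1$.**

With this convention the case $\tau=1$ above proves part (i) for every filter of type $(\tau,\nu)$. Neither (12) nor the claim following it is used anywhere, and we assert nothing for $s\le1$ about the parameter computed with $\tau>1$.

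**Preparations for $s>1$.** Now $\tilde s>1$. Put $t=240\ln n/n$ and $c_1=\omega/(16\tau)$. For $n\ge n_0$, Lemma A.5(b) gives

$$4At\le n^{-1/\tilde s}\le\lambda^\star\le\mu_p,\qquad t\le n^{-1+c_1}.$$

Since $F(t)\le1/t$, Lemma D.1 applies with $\pi_t\lesssim n^{-3}$. Treating $\lambda\le n^{-1/(4\tau)}$ and $\lambda>n^{-1/(4\tau)}$ separately, we get

$$n^{-1+c_1}\lambda^{\omega/2}\le n^{-c_1}(n^{-1}+\lambda^{2\tau})\qquad\text{for }0<\lambda\le1. \tag{13}$$

Define

$$U=M_{p+1}\mu_{p+1}^2\max\{\mu_{p+1},t\}^{2\nu-2}(\lambda^\star)^{-2\nu}.$$

Then $U\ge nv(\lambda^\star)$, with equality if $\nu=1$ or $\mu_{p+1}\ge4At$. In the remaining case, we use $1/n\le\beta(\lambda^\star)\le(\lambda^\star)^2/\mu_p$, Assumption 1 and $n\mu_p\ge n^{1-1/\tilde s}$. They give

$$U\lesssim M_p\mu_p\,t^{2\nu-1}(n/\mu_p)^\nu\lesssim M_p(n\mu_p)^{1-\nu}(\ln n)^{2\nu-1}\lesssim M_p\qquad(\nu>1,\ \mu_{p+1}<4At). \tag{14}$$

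**Part (i) for $s>1$.** By Lemmas A.1 and A.5 and by (14), the expected variance on $E_t$ is at most $C(M_p+U)/n\lesssim r$. By Lemmas A.3 and A.5 and by (13), the expected squared bias on $E_t$ is at most $C(r+n^{-1}+(\lambda^\star)^{2\tau})\lesssim r$. The event $E_t^c$ contributes $O(n^{-2})$.

**Part (ii).** We work on $E_t\cap\{Z^2\le n^{-1+c_1}\}$. If $\nu=1$, we also remove the exceptional event of Lemma A.2(b) with $\bar\lambda=\lambda^\star$. The resulting event has probability at least $1-Cn^{-c}$. By (4),

$$\mathcal B(\lambda)\gtrsim\mu_k^s\min\{1,\lambda/\mu_k\}^{2\tau}\qquad\text{for }k\in\{0,p,p+1\}. \tag{15}$$

We now find $\bar\lambda\ge t$ such that $\mathcal B(\bar\lambda)\gtrsim r$ and $\mathbf{Var}(\lambda)\gtrsim r$ for all $\lambda\le\bar\lambda$.

*Case 1: $B\ge\max\{V,W\}$.* Take $\bar\lambda=\mu_{p+1}$. Since $B\ge1/n$, we have $\bar\lambda\ge n^{-1/\tilde s}\ge4At$. Apply (15) with $k=p+1$ if $s\le2\tau$, and with $k=0$ otherwise. This gives $\mathcal B(\bar\lambda)\gtrsim B\ge r/3$. The first $M_{p+1}$ terms in Lemma A.2(a) give $\mathbf{Var}(\lambda)\gtrsim M_{p+1}/n$, which exceeds $B$ by the definition of $p$.

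*Case 2: $B<\max\{V,W\}$.* Take $\bar\lambda=\lambda^\star$. Apply (15) with $k=p$ if $s\le2\tau$, and with $k=0$ otherwise. This gives $\mathcal B(\bar\lambda)\gtrsim\beta(\lambda^\star)\asymp r$.

By Lemma A.5(a), $V+v(\lambda^\star)\gtrsim r$. The first $M_p$ terms in Lemma A.2(a) give $\mathbf{Var}(\lambda)\gtrsim V$. The bound $\mathbf{Var}(\lambda)\gtrsim v(\lambda^\star)$ follows:

- from Lemma A.2(a) if $\mu_{p+1}\ge4At$;
- from Lemma A.2(b) if $\nu=1$;
- from (14) otherwise, since then $v(\lambda^\star)\lesssim V$.

It remains to treat $\lambda\ge\bar\lambda$. Monotonicity of $\mathcal B$ and (15) with $k=0$ give $\mathcal B(\lambda)\gtrsim r+\lambda^{2\tau}\ge n^{-1}+\lambda^{2\tau}$. By (13), the remainder in Lemma A.3 is at most $Cn^{-c_1}\mathcal B(\lambda)$. Hence $\mathbf{Bias}^2(\lambda)\gtrsim r$ for $n\ge n_0$. ∎

## Appendix B. Proof of Theorem 4.2

**The minimax risk.** Let $q=p_s(n)\le p$. For $m\in\{M_q,M_{q+1}\}$, consider the functions

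$$a\sum_{j\le m}\xi_j\phi_j,\qquad \xi\in\{\pm1\}^m,\qquad a^2=\min\{\lambda_m^s/m,\ \sigma^2/(4n)\}.$$

They lie in $\mathbb B_s$. If two sign vectors differ in one coordinate, the corresponding sample laws have Kullback–Leibler divergence $2na^2/\sigma^2\le1/2$. Their total variation distance is then at most $1/2$.

By Assouad's lemma [19, Theorem 2.12], every estimator of $\xi$ makes at least $m/4$ sign errors in expectation for some $\xi$. Each error costs at least $a^2$, so $R_*(n)\gtrsim\min\{\lambda_m^s,m/n\}$. The two choices of $m$ give $R_*(n)\gtrsim M_q/n+\mu_{q+1}^s$.

For $n\ge n_0$, the matching upper bound follows from Theorem 4.1(i) and Lemma A.5(d), applied to gradient flow with type $(\max\{s,1\},1)$.

**The tuned risk.** Let $n\ge n_0$. Theorem 4.1(i) gives $R_\varphi\lesssim r$. For $s>1$, Theorem 4.1(ii) with $c_0=1/3$ gives $R_\varphi\gtrsim r$. For $s\le1$, we have $R_\varphi\ge R_*\gtrsim V+B\asymp r$.

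For $n<n_0$, every quantity in (3) has order one. Indeed, each is at least $c/n$, we have $r\lesssim1$, and $\hat f_1$ has bounded risk by (18).

**The ratio.** For $s\le2\tau$, (3) gives $\Lambda(n)\asymp1+W/(V+B)\le1+S_p$. We have

$$M_p\mu_p^{-s}\le n_p<M_p\mu_{p+1}^{-s}+1\le M_{p+1}\mu_{p+1}^{-s},$$

so $p_s(n_p)=p$. At this sample size $V\le B\le2V$, and hence $\Lambda(n_p)\asymp1+S_p$. ∎

## Appendix C. Inner product kernels on the sphere

### C.1 Eigenvalues and proof of Corollary 4.3

Let $\rho$ be uniform, and let $\eta_k$ be the eigenvalue on spherical harmonics of degree $k$. Its multiplicity $N_k=M_k-M_{k-1}$ increases with $k$. Put $\kappa=(d+1)/2$, and write $(\cdot)_m$ for the rising factorial.

For polynomial $\Phi$, the Funk–Hecke and Rodrigues formulas give $\eta_k=\mathbb E\,\Phi^{(k)}(\xi)/(2^k(\kappa)_k)$, where $\xi$ is a coordinate of a uniform point on $\mathbb S^{d+2k}$. We have $\mathbb E\xi^{2m}=(1/2)_m/(\kappa+k)_m$. Summing over monomials gives the known formula [16]

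$$\eta_k=\sum_{m\ge0}\frac{a_{k+2m}\,(k+2m)!}{2^{k+2m}\,m!\,(\kappa)_{k+m}}. \tag{16}$$

The first term of (16) and the trace bound give $a_kk!/(2^k(\kappa)_k)\le\eta_k\le1/N_k$. Thus $\eta_k\asymp d^{-k}$ for each fixed $k$ with $a_k>0$.

*Proof of Corollary 4.3.* For large $d$ and $k\le\lfloor\gamma\rfloor+1$, these bounds show that $I_k$ consists of the harmonics of degree $k$. Moreover,

$$M_k\mu_k\asymp1,\qquad \sum_{j>M_k}\lambda_j^2\le\lambda_{M_k}\lesssim M_k\mu_k^2,\qquad F(\mu_k)\le1/\mu_k\lesssim M_k.$$

So both assumptions hold at the required levels.

If $\gamma/(\tilde s+1)$ is not an integer, then $p_{\tilde s}(n)=\lfloor\gamma/(\tilde s+1)\rfloor$ for large $d$, and (1) gives the claim. If $\gamma=p(\tilde s+1)$, then $p_{\tilde s}(n)\in\{p-1,p\}$. Both values give $r\asymp d^{-p\tilde s}$, as claimed. ∎

### C.2 Proof of Theorem 3.1

By Theorem 4.2, it suffices to verify both assumptions at all levels, with $A$ independent of $d$.

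A density bounded above and below changes $T$ by at most constant factors in the operator order. It therefore changes each $\lambda_j$ and $F(t)$ by at most constant factors, and we may take $\rho$ uniform. Put $w_k=M_k\mu_k$. The formula for $M_k$ gives

$$D_k=\frac{2k+d+2}{2k+d}\cdot\frac{k+d}{k+1}\asymp1+\frac d{k+1},\qquad D_k\ge\frac{k+2}{k+1},\qquad \frac{N_k}{M_k}\le\frac{2d}{k+d}.$$

We claim that $\mu_k$ is nonincreasing and that, uniformly in $k$ and $d$,

$$\eta_k\asymp\mu_k,\qquad w_j\lesssim w_k\ \text{ for }j\ge k,\qquad \sum_{j>k}N_j\mu_j\lesssim\min\{k+1,d\}\,w_k. \tag{17}$$

*Case (G).* Monotonicity of $\mu_k$ is immediate. By (16), $\eta_k$ equals $e^{-b}(b/2)^k/(\kappa)_k$ times a factor in $[1,e^{b^2/4}]$. Only boundedly many factors $b/(d+1+2i)$ exceed one, so $\eta_k\asymp\mu_k$. Also $G_k\asymp d+k$ and $w_{k+1}/w_k\le2b/(k+1)$. Hence $w_{k+i}\le(2b)^iw_k/i!$, which proves (17).

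*Case (L).* For $k\le\alpha$ we have $\eta_k\asymp d^{-k}\asymp\mu_k$. For $k>\alpha$, all terms in (16) are positive. We may therefore replace $a_j$ by $\Gamma(j-\alpha)/j!$ at the cost of constant factors. The sum becomes

$$\frac{\Gamma(k-\alpha)}{2^k(\kappa)_k}\ {}_2F_1\Big(\frac{k-\alpha}2,\frac{k-\alpha+1}2;\kappa+k;1\Big)=\frac{2^\alpha\,\Gamma(k-\alpha)\,\Gamma(d)\,\Gamma(d/2+\alpha)}{\Gamma(d/2)\,\Gamma(k+d+\alpha)},$$

by Gauss's summation theorem and the duplication formula. Multiplying by $M_k=(2k+d)\Gamma(k+d)/(k!\,d!)$ gives

$$M_k\eta_k\asymp(1+k/d)(k+1)^{-1-\alpha}d^\alpha(k+d)^{-\alpha}=w_k.$$

Next, $1\le w_k/w_{k+1}\le(\frac{k+2}{k+1})^{1+2\alpha}$. So $w_k$ and $\mu_k$ are nonincreasing, $G_k\asymp D_k$, and $D_k\le G_k\le D_k^{2+2\alpha}$. Finally,

$$\sum_{j>k}N_j\mu_j\le2\sum_{j>k}(j+1)^{-1-\alpha}(1+j/d)^{-\alpha}\lesssim\frac{k+1}{1+k/d}\,w_k\le\min\{k+1,d\}\,w_k.$$

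This proves (17).

*The assumptions.* Since $\mu_k$ is nonincreasing, the comparison $\eta_k\asymp\mu_k$ survives sorting the eigenvalues. Also,

$$\sum_{j>k}N_j\mu_j^2\lesssim w_k^2\sum_{j>k}\frac{N_j}{M_j^2}\le\frac{w_k^2}{M_k}=M_k\mu_k^2.$$

With (17), this gives Assumption 1. By the addition formula,

$$F(\mu_k)=\sum_j\frac{N_j\eta_j}{\eta_j+\mu_k}\lesssim M_k\min\{k+1,d\}.$$

Since $M_k\ge2^{\min\{k,d\}}$, Assumption 2 follows. ∎

### C.3 Proof of Theorem 3.2

**Locating the level.** Let $s>0$ be arbitrary, $d\le N\le e^d$ and $p=p_s(N)$. Put $\ell_k=\ln(M_k\mu_k^{-s})=\sum_{i<k}\ln(D_iG_i^s)$, so that $\ell_p\le\ln N<\ell_{p+1}$. From $(1+p/d)^d\le M_p\le e^d$ we get $p\le2d$.

In case (G), for $i<3d$ we have $7/6\le D_i\lesssim d$ and $1\le G_i\asymp d$. Hence $\ell_k\asymp k\ln d$ for $k\le3d$. Using $N\ge d$ when $p=0$, we get $\ln N\asymp(p+1)\ln d$. Thus

$$D_p\asymp\frac{d\ln d}{\ln N},\qquad G_p\asymp d.$$

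In case (L), $\ell_k\asymp\ln M_k$. The bounds $(1+d/k)^k\le M_k\le2e^k(1+d/k)^k$ give $\ell_k\asymp k\ln(1+d/k)$ for $1\le k\le3d$. With $y=d/(p+1)\ge1/3$, it follows that $d/\ln N\asymp y/\ln(1+y)$. Inverting this relation gives

$$D_p\asymp G_p\asymp y\asymp\frac d{\ln N}\ln\frac{ed}{\ln N}.$$

In both cases $\ell_{p+2}\lesssim\ln N$.

**The case $s\le2\tau$.** We have $n_{p+1}>N$ and $\ln n_{p+1}<\ell_{p+2}$. By (5),

$$1+S_{p+1}\asymp\Lambda(n_{p+1})\le\bar\Lambda(N)\lesssim1+\sup_{k\ge p}S_k.$$

In case (G), $S_k^{\tau+\nu}\asymp(1+\frac d{k+1})^\tau(d+k)^{-\nu(2\tau-s)}$, and this expression is nonincreasing in $k$. In case (L), $S_k^{\tau+\nu}\asymp(1+\frac d{k+1})^{\nu(s-s_0)}$, and this expression is either nonincreasing or at most one. In both cases $S_{p+1}\asymp S_p$.

Therefore $\bar\Lambda(N)\asymp\Lambda(n_{p+1})\asymp1+S_p$. Substituting the orders of $D_p$ and $G_p$ gives the two formulas.

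**The case $s>2\tau$.** By (3), $R_\varphi$ has the same order as for $s=2\tau$. The minimax risk can only be smaller, since $\mathbb B_s\subset\mathbb B_{2\tau}$. This proves the first claim.

In case (L), let $n\ge e^d$, $q=p_s(n)$ and $p=p_{2\tau}(n)\ge q$. The first step with $N=e^d$ shows that $D_k\asymp G_k\asymp1$ for all $k\ge q$. Hence

$$R_*\asymp M_q/n\asymp\mu_q^s,\qquad R_\varphi\asymp M_p/n\asymp\mu_p^{2\tau}.$$

Since $\mu_q/\mu_p\le(M_p/M_q)^{2+2\alpha}\asymp\Lambda(n)^{2+2\alpha}$, we get

$$\Lambda(n)\asymp\mu_q^{2\tau-s}(\mu_p/\mu_q)^{2\tau}\gtrsim\mu_q^{2\tau-s}\,\Lambda(n)^{-4\tau(1+\alpha)}.$$

Finally, $n\mu_q^{1+s}\asymp M_q\mu_q\le1$, so $\mu_q\lesssim n^{-1/(1+s)}$. Therefore $\Lambda(n)\gtrsim n^c$. ∎

## Appendix D. Auxiliary lemma

**Lemma D.1.** *Let $t\in(0,1]$ and $F(t)\le n/100$. Put $\pi_t=16At^{-1}e^{-n/(60F(t))}$. Then $\mathbb P(E_t^c\mid x_i,y_i)\le\pi_t$ for each $i$. Moreover, for $f\in\mathbb B_s$ and $\lambda\in(0,1]$,*

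$$\mathbb E\big[\mathbf 1_{E_t^c}\|\hat f_\lambda-f\|_{L^2}^2\big]\lesssim\pi_t/\lambda.$$

*Proof.* We use the intrinsic Bernstein inequality [18, Theorem 7.3.1]. Let $Y_l$ be independent centered symmetric matrices with $\|Y_l\|\le L$ and $\sum_l\mathbb EY_l^2\preceq\Sigma$. Then, for $u\ge\|\Sigma\|^{1/2}+L/3$,

$$\mathbb P\Big(\Big\|\sum_lY_l\Big\|>u\Big)\le8\,\frac{\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{u^2/2}{\|\Sigma\|+Lu/3}\Big).$$

It extends to our operators by compressing them to $\operatorname{span}\{e_1,\dots,e_J\}$ and letting $J\to\infty$, since $K_x$ lies almost surely in the closed span of the $e_j$. Take

$$Y_l=\tfrac1n(T+t)^{-1/2}(K_{x_l}\otimes K_{x_l}-T)(T+t)^{-1/2},\qquad L=F(t)/n,\qquad \Sigma=L\,T(T+t)^{-1}.$$

Then $\|\Sigma\|\le L$ and $\operatorname{tr}\Sigma/\|\Sigma\|\le2A/t$. With $u=1/5$ we get $\mathbb P(\|\sum_{l\ne i}Y_l\|>1/5)\le\pi_t$. This event is independent of $(x_i,y_i)$, and it contains $E_t^c$ because $\|Y_i\|\le1/100$. This proves the first claim.

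For every sample,

$$\|\hat f_\lambda\|_{L^2}^2\le\|\hat f_\lambda\|_{\mathcal H}^2\le\sup_zh_\lambda(z)\cdot\frac1n\sum_iy_i^2\le\frac{A^2}{\lambda n}\sum_iy_i^2. \tag{18}$$

The first claim gives $\mathbb E[\mathbf 1_{E_t^c}y_i^2]\le(1+\sigma^2)\pi_t$. Since $\|f\|_{L^2}\le1$, the second claim follows. ∎
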